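# Janossy densities, conserved charges and a converse to the Eynard–Mehta theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that every determinantal point process with a fixed finite number of points, whose kernel is only assumed measurable, is given by a chain of bordered determinants on a suitable partition of the space into levels. Up to finitely many deterministic particles, it is therefore an Eynard–Mehta ensemble. This follows from a factorization of the Janossy densities of a finite determinantal process having a conserved charge, valid when the charge is positive, or when the kernel is bounded and the measure finite. Prescribed levels with fixed particle numbers and almost everywhere positive density must be the edges of an oriented forest. In consequence, the eigenvalues of bilinearly coupled Hermitian matrices are determinantal only if the coupling graph is a union of paths.

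## 1. Multilevel ensembles and conserved charges.

Let $(\Gamma,\mu)$ be a standard Borel space with a $\sigma$-finite measure, and suppose first that it is divided into levels $\Gamma_1,\dots,\Gamma_m$. An *Eynard–Mehta ensemble* has $N$ points $x^{(j)}=(x^{(j)}_1,\dots,x^{(j)}_N)$ on each level, with joint density proportional to

$$
\det\big(f_a(x^{(1)}_b)\big)\ \prod_{j=1}^{m-1}\det\big(g_{j+1,j}(x^{(j+1)}_a,x^{(j)}_b)\big)\ \det\big(h_a(x^{(m)}_b)\big). \tag{1.1}
$$

The standard example is given by the eigenvalues of a chain of coupled Hermitian matrices. Assume that all the functions in (1.1) are square integrable. Let $\psi^{(j)}_a$ and $\phi^{(j)}_b$ be the images on level $j$ of $f_a$ and $h_b$ under the integral operators $g_{i+1,i}$ and their transposes, and put $A_{ab}=\int\psi^{(j)}_a\phi^{(j)}_b\,d\mu$. The Eynard–Mehta theorem [EM, J, BR] states that the correlation functions are determinants of the square integrable kernel

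$$
\check K_{ij}(x,y)=\sum_{a,b=1}^N\psi^{(i)}_a(x)\,(A^{-1})_{ba}\,\phi^{(j)}_b(y)-g_{ij}(x,y), \tag{1.2}
$$

where $g_{ij}=g_{i,i-1}\circ\dots\circ g_{j+1,j}$ for $i>j$, and $g_{ij}=0$ otherwise.

Extending a theorem of Soshnikov [S2], Harnad [H] showed that the Fredholm resolvent of $\check K\circ w$ is obtained by repeating this construction with the measures $(1-w_j)\,d\mu$, provided the new matrix $A$ is nonsingular. Constant weights $w_j\ne1$ do not change the ensemble, because the number of points on each level is fixed. We ask whether this invariance, together with the determinantal property, already forces the form (1.1).

To formulate the question, let $X$ be a point process on $\Gamma$ with almost surely finitely many points. For a tuple $x=(x_1,\dots,x_k)$, let $\rho(x)$ be the correlation function, and let $J(x)$ be the Janossy density, that is, the density for $X$ to consist of exactly these points. Write $K[x]$ for the matrix $(K(x_a,x_b))$. We call $X$ *determinantal* if there is a measurable $K:\Gamma\times\Gamma\to\mathbb C$ such that

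$$
\rho(x)=\det K[x]\qquad\text{for all }k\text{ and almost all }x\in\Gamma^k. \tag{1.3}
$$

No symmetry, continuity or operator bound is assumed. We discard the set on which the one-point function vanishes, so that a set which almost surely contains no point is null.

If $K$ is a Hermitian, locally trace class operator, then $X$ has exactly $n$ points if and only if $K$ is an orthogonal projection of rank $n$ [S1]. The kernels (1.2) show that the general case is different. To describe it we need *bordered determinants* in two tuples $x,y$:

$$
D(x\,|\,y):=\det\begin{pmatrix} g(x_a,y_b)& f_r(x_a)\\ h_l(y_b)& C_{lr}\end{pmatrix}. \tag{1.4}
$$

Here $r$ and $l$ run over fixed finite sets $F$ and $H$, the functions $g,f_r,h_l$ are measurable, and the $C_{lr}$ are constants. We set $D=0$ if the matrix is not square. Borders allow the number of points to vary from one level to the next, as do the virtual particles of [BFPS].

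**Theorem 1:** *Let $X$ be determinantal, with exactly $n\ge1$ points almost surely. Then there is a measurable partition $\Gamma=\Gamma_1\sqcup\dots\sqcup\Gamma_m$, $m\le n$, such that $X$ has a fixed number $N_j\geq 1$ of points in each $\Gamma_j$, with joint density proportional to a product of bordered determinants*

$$
\prod_{j=0}^{m}D_j\big(x^{(j+1)}\,|\,x^{(j)}\big),\qquad x^{(0)}=x^{(m+1)}=\emptyset. \tag{1.5}
$$

*If $K$ is square integrable, the functions in the $D_j$ may be taken square integrable.*

*Conversely, every ensemble (1.5) is obtained from an ensemble (1.1) by deleting finitely many deterministic particles. If its functions are square integrable, it is determinantal with a square integrable kernel.*

The levels are part of the conclusion, and in general more than one is needed.

**Corollary:** *Let $X$ be as in the first part of Theorem 1. Suppose that no measurable set contains a deterministic number of points other than $0$ or $n$, as is the case if $J>0$ almost everywhere on $\Gamma^n$. Then $X$ is a biorthogonal ensemble in the sense of [Bo]: its density is $\det(f_a(x_b))\det(h_a(x_b))$.*

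Theorem 1 comes from a statement about arbitrary conservation laws. A *charge* is a measurable function $q:\Gamma\to\mathbb R$. For a tuple or a finite set $x$ we write $q(x)=\sum_a q(x_a)$. The charge is *conserved* if $q(X)$ is almost surely constant.

**Theorem 2:** *Let $X$ be a finite determinantal process and $q$ a conserved charge. Assume that either*

*(a) $q>0$, or*

*(b) $K$ is bounded and $\mu$ is finite.*

*Then there are a finite set $\Xi$, measurable functions $s,t:\Xi\sqcup\Gamma\to\mathbb R$ with $t-s=q$ on $\Gamma$, a measurable kernel $G$ on $\Xi\sqcup\Gamma$, and a constant $c>0$, such that*

$$
G(z',z)=0\quad\text{unless}\quad s(z')=t(z),\qquad\qquad J(x)=c\,\det G[\Xi,x] \tag{1.6}
$$

*for all $k$ and almost all $x\in\Gamma^k$. In particular, almost surely,*

$$
\sum_{x\in X}\big(\delta_{t(x)}-\delta_{s(x)}\big)=\sum_{a\in\Xi}\big(\delta_{s(a)}-\delta_{t(a)}\big). \tag{1.7}
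$$

*If $q$ is integer valued, $s$ and $t$ may be taken integer valued. In case (a), $G$ may be taken square integrable if $K$ is.*

Thus each point $x$ may be viewed as an edge from $s(x)$ to $t(x)$, and the single conservation law splits into one law for each vertex. Sorting the rows of $G[\Xi,x]$ by the values of $s$, and the columns by those of $t$, gives

$$
J(x)=\pm\,c\prod_v D_v\big(\{x_a:s(x_a)=v\}\ \big|\ \{x_b:t(x_b)=v\}\big). \tag{1.8}
$$

The $D_v$ are bordered determinants whose borders come from $\Xi$. The sign depends only on the lists of values $s(x_a)$ and $t(x_a)$.

Now let levels $\Gamma_1,\dots,\Gamma_m$ of positive measure be prescribed, and let $N_j$ be the number of points in $\Gamma_j$. Let $Q$ be a directed graph with edges $1,\dots,m$, the edge $j$ going from $s_j$ to $t_j\neq s_j$. We say that $X$ is an *ensemble on $Q$* if (1.8) holds for some bordered determinants, with $s=s_j$ and $t=t_j$ on $\Gamma_j$. Here the points are listed level by level, and the sign depends only on the $N_j$. A directed path gives (1.5).

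Call the levels *primitive* if every bounded conserved charge is almost everywhere constant on each level. These charges then form a subspace $\mathcal C\subset\mathbb R^m$. By Fubini's theorem, the levels are primitive whenever $J>0$ almost everywhere on some product $\prod_j\Gamma_j^{k_j}$ with all $k_j\ge1$.

**Theorem 3:** *Let $X$ be a finite determinantal process with primitive levels, such that no coordinate vanishes identically on $\mathcal C$. Assume that the total number of points is fixed, or that (b) holds. Then $X$ is an ensemble on a graph $Q$, and $\mathcal C$ is the space of gradients $q_j=u(t_j)-u(s_j)$ of real functions $u$ on the vertices. In particular:*

*(i) If all the $N_j$ are fixed, $Q$ is an oriented forest. Conversely, every ensemble on an oriented forest with square integrable functions is determinantal.*

*(ii) If $m\ge2$ and $N_1=\dots=N_m$ almost surely, the common value not being constant, then $Q$ is a directed cycle.*

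Branching does occur. Take an oriented tree, let the levels be disjoint compact intervals, and take for each $D_v$ a Cauchy–Vandermonde determinant $\Delta(x)\Delta(y)/\prod_{a,b}(x_a-y_b)$. The result is a logarithmic gas, which for a star with all edges directed outward is an Angelesco ensemble [Ku].

Branching does not occur, however, in the usual multimatrix models. Let $\mathcal G$ be a simple graph with vertices $1,\dots,m$, and let the $V_j$ be continuous real potentials. Consider $N\times N$ Hermitian matrices with density proportional to

$$
\exp\Big(-\sum_j\operatorname{tr}V_j(M_j)+\sum_{\{i,j\}\in\mathcal G}c_{ij}\operatorname{tr}M_iM_j\Big),\qquad c_{ij}\in\mathbb R\setminus\{0\}. \tag{1.9}
$$

Consider also the quiver model [Ko], with $N_j$ points on the $j$-th copy of $(0,\infty)$ and density proportional to

$$
\prod_j\Delta(x^{(j)})^2\,e^{-\sum_aV_j(x^{(j)}_a)}\prod_{\{i,j\}\in\mathcal G}\ \prod_{a,b}\frac1{x^{(i)}_a+x^{(j)}_b}. \tag{1.10}
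$$

**Theorem 4:** *Let $N\ge1$ and $N_j\ge1$, and assume that the weights are integrable. If the eigenvalues of (1.9), or the points of (1.10), form a determinantal process on the disjoint union of the $m$ levels, then $\mathcal G$ is a disjoint union of paths.*

In particular, the quiver models of types $D$ and $E$ are never determinantal. For unions of paths both models are known to have the form (1.5) (see [EM, BGS]), so they are determinantal whenever the resulting functions are square integrable.

The closest earlier work concerns finite matrices. Borodin and Rains [BR] derived the Eynard–Mehta theorem by writing (1.1) as a conditional $L$-ensemble, and (1.6) has that form. Loewy [L], and Chatterjee, Ghosh, Gurjar and Raj [CGGR], determined when two matrices have the same principal minors. Lin and Sturmfels [LS] proved that the cycle products of a matrix are integral over its principal minors. Lemma 1 below follows from their Corollary 8, so for finite $\Gamma$ the algebraic input to Theorem 2 is known. Poinas [P] studied nonsymmetric kernels on finite sets, and related the principal pivot transform [Ts], which we use, to the exchange of particles and holes. The converse to the Eynard–Mehta theorem does not seem to have been considered, even for finite $\Gamma$.

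## 2. Proof of the factorization theorem.

Given a kernel $L$, write $z\to z'$ if $L(z',z)\ne0$. Call a tuple $(z_1,\dots,z_k)$ a *cycle* if $z_1\to\dots\to z_k\to z_1$. Theorem 2 is a consequence of three lemmas.

**Lemma 1:** *Let $L$ be a matrix indexed by a finite set, and $q$ a real function on that set. If $q(S)\le0$ for every subset $S$ with $\det L[S]\ne0$, then every cycle has charge at most $0$.*

**Lemma 2:** *Let $L$ be a measurable kernel and $q$ a charge on a $\sigma$-finite measure space $(\Omega,\nu)$. Suppose that, for all $k$ and almost all $z\in\Omega^k$,*

$$
\det L[z]\ne0\ \Longrightarrow\ q(z)\le0. \tag{2.1}
$$

*Then there is a measurable $s:\Omega\to\mathbb R$, integer valued if $q$ is, with the following property. Put $t=s+q$ and $G(z',z)=L(z',z)\,\mathbf 1_{s(z')=t(z)}$. Then $\det L[z]=\det G[z]$ for almost all tuples $z$ with $q(z)=0$.*

**Lemma 3:** *Under the hypotheses of Theorem 2, there are a finite set $\Xi$ with counting measure, an extension of $q$ to $\Omega=\Xi\sqcup\Gamma$, a kernel $L$ on $\Omega$ satisfying (2.1), and $c>0$, such that almost everywhere*

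$$
J(x)=c\,\det L[\Xi,x]\ \mathbf 1_{q(\Xi,x)=0}. \tag{2.2}
$$

*The extension is integer valued if $q$ is. In case (a), $L$ may be taken square integrable if $K$ is.*

*Proof of Lemma 1:* We use the critical graph of max-plus algebra [BCOQ]. Every cycle splits into simple ones, that is, cycles with distinct entries. Let $\lambda$ be the largest mean charge of a simple cycle, and suppose that $\lambda>0$.

For $q'=q-\lambda$, no cycle has positive charge. The maximum $u(z)$ of $q'(y_1)+\dots+q'(y_r)$ over all walks $y_1\to\dots\to y_r\to z$, $r\ge0$, is therefore finite, and

$$
u(z')\ge u(z)+q'(z)\qquad\text{whenever }z\to z'. \tag{2.3}
$$

Call an arrow *tight* if equality holds. Summing (2.3) shows that a cycle of mean charge $\lambda$ consists of tight arrows.

Let $S$ be the set of entries of a shortest cycle of tight arrows. Then $q'(S)=0$. There is no other tight arrow within $S$, since it would close a shorter cycle. If $\sigma$ is a permutation of $S$ with $z\to\sigma(z)$ for all $z\in S$, then summing (2.3) over $S$ shows that all its arrows are tight. So $\sigma$ is the chosen cycle, and the expansion of $\det L[S]$ has exactly one nonzero term. But $q(S)=\lambda|S|>0$, contrary to the hypothesis.

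*Proof of Lemma 2:* For almost all $z\in\Omega^k$, (2.1) holds for every subtuple of $z$. Applying Lemma 1 to the matrix $L[z]$, we find that almost every cycle has charge at most $0$.

For $u\in\Omega^k$, $k\geq 0$, put $W(y,u,z)=q(y)+q(u)$ if $y\to u_1\to\dots\to u_k\to z$, and $W(y,u,z)=-\infty$ otherwise. Define

$$
d_y(z):=\sup_{k\ge0}\ \operatorname*{ess\,sup}_{u\in\Omega^k}\,W(y,u,z)\ \in[-\infty,+\infty]. \tag{2.4}
$$

This is measurable in $(y,z)$ by Tonelli's theorem. The bound on cycles gives $d_y(y)\le0$ for almost all $y$.

For all $y$ and $z'$, we have $W(y,(u,z),z')\le d_y(z')$ for almost all $(u,z)$. When $z\to z'$, the left side equals $W(y,u,z)+q(z)$. By Fubini's theorem, for all $y,z'$ and almost all $z$,

$$
z\to z'\ \Longrightarrow\ d_y(z')\ge d_y(z)+q(z). \tag{2.5}
$$

Let $\Omega_y$ be the set on which $d_y$ is finite. For fixed $y$, (2.5) holds along every arrow of almost every cycle of length $k\ge2$. Such a cycle therefore lies entirely inside or entirely outside $\Omega_y$. If it lies inside and has charge $0$, then equality holds in (2.5) along each of its arrows.

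Choose $y_1,y_2,\dots$ so that $\Omega_*=\bigcup_i\Omega_{y_i}$ has the largest possible mass for some finite measure equivalent to $\nu$. Then $\Omega_y\setminus\Omega_*$ is null for every $y$.

We claim that almost every cycle of length $k\ge2$ lies in $\Omega_*$. If not, then by cyclic symmetry the set of cycles with $z_2\notin\Omega_*$ has positive measure. Choose $y$ with $d_y(y)\le0$ such that the section of this set at $z_1=y$ has positive measure. For almost all $(z_2,\dots,z_k)$ in the section, (2.4) and (2.5) give

$$
q(y)\le d_y(z_2)\le d_y(y)-q(z_2)-\dots-q(z_k)<\infty. \tag{2.6}
$$

Hence $z_2$ lies in the null set $\Omega_y\setminus\Omega_*$, which is a contradiction.

Now put $s(z)=d_{y_i}(z)$, where $i$ is the least index with $z\in\Omega_{y_i}$, and put $s=0$ outside $\Omega_*$. This is integer valued if $q$ is. The index $i$ is constant along almost every cycle of length at least $2$. Hence $s(z')=t(z)$ on every arrow $z\to z'$ of almost every cycle of charge $0$. For cycles of length $1$ the same conclusion is immediate.

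Finally, take a tuple with $q(z)=0$, outside a null set. A nonzero term in the expansion of $\det L[z]$ is a product over cycles whose charges are at most $0$ and have sum $0$. Each of these cycles has charge $0$, so the term is unchanged when $L$ is replaced by $G$. Zero terms remain zero, and the lemma follows.

*Proof of Lemma 3:* Let $q_0$ be the almost sure value of $q(X)$. In case (a), put $P(x)=\det K[x]$. In case (b), introduce the Fredholm minors, for tuples $x,y$ of equal length,

$$
\mathcal F_\lambda(x;y):=\sum_{k\ge0}\frac{(-\lambda)^k}{k!}\int_{\Gamma^k}\det K\big[(x,u);(y,u)\big]\,d\mu^k(u), \tag{2.7}
$$

where the semicolon separates the row variables from the column variables. These are entire in $\lambda$ by Hadamard's inequality. Put $P(x)=\mathcal F_1(x;x)$, which equals $J(x)$ almost everywhere by inclusion–exclusion [DV, §5.4].

In both cases, almost everywhere,

$$
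P(x)\ne0\ \Longrightarrow\ q(x)\le q_0,\qquad\qquad J(x)=P(x)\,\mathbf 1_{q(x)=q_0}. \tag{2.8}
$$

In case (b) this is just the conservation of $q$. In case (a) it holds because a subset of $X$ has charge at most $q_0$, with equality only for $X$ itself.

Choose $n$ such that $X$ has $n$ points with positive probability, and let $\Xi=\{1,\dots,n\}$. By Fubini's theorem there is a $\xi\in\Gamma^n$ with $P(\xi)>0$ and $q(\xi)=q_0$ that has the following property: for every $S\subset\Xi$ and every $k$, the implication in (2.8) holds at $(\xi_S,x)$ for almost all $x\in\Gamma^k$. If $K$ is square integrable, we may also require this of the functions $K(\cdot,\xi_a)$ and $K(\xi_a,\cdot)$.

For any kernel $R$ on $\Gamma$ with $M=R[\xi]$ invertible, its *pivot* is the kernel on $\Xi\sqcup\Gamma$ given by

$$
\Pi R:=\begin{pmatrix}M^{-1}&-M^{-1}R(\xi,y)\\ R(x,\xi)M^{-1}&R(x,y)-R(x,\xi)M^{-1}R(\xi,y)\end{pmatrix}. \tag{2.9}
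$$

It satisfies Tucker's identity [Ts]

$$
\det M\,\det(\Pi R)[S,x]=\det R[\xi_{\Xi\setminus S},x],\qquad S\subset\Xi. \tag{2.10}
$$

To see this, replace the rows of $(\Pi R)[\Xi,x]$ indexed by $\Xi\setminus S$ with the corresponding rows of the identity, and multiply on the right by $\begin{pmatrix}M&R(\xi,x)\\0&\mathbf 1\end{pmatrix}$. The result is $R[\xi,x]$ with the rows indexed by $S$ replaced by rows of the identity.

In case (a), take $L=\Pi K$. With our choice of $\xi$, this is square integrable if $K$ is.

In case (b), write $\mathcal F_\lambda$ for the Fredholm determinant, which is (2.7) for empty tuples. Outside its isolated zeros, the resolvent kernel $R_\lambda(x,y)=\mathcal F_\lambda(x;y)/\mathcal F_\lambda$, $x,y\in\Gamma$, satisfies the classical identity

$$
\mathcal F_\lambda(x;y)=\mathcal F_\lambda\,\det R_\lambda[x;y] \tag{2.11}
$$

for all tuples $x,y$ of equal length (see [F]). It holds at every point: for small $\lambda$ one splits each permutation in (2.7) into cycles and paths, and then one continues analytically.

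By Cramer's rule and (2.11), each entry of $\Pi R_\lambda$ is, up to sign, a Fredholm minor divided by $\mathcal F_\lambda(\xi;\xi)$. Since $\mathcal F_1(\xi;\xi)\ne0$, the pointwise limit $L=\lim_{\lambda\to1}\Pi R_\lambda$ exists, even if $\mathcal F_1=0$.

In both cases (2.10) now gives

$$
\det L[S,x]=P(\xi_{\Xi\setminus S},x)/P(\xi). \tag{2.12}
$$

Extend the charge by $q(a)=-q(\xi_a)$ for $a\in\Xi$, so that

$$
q(S,x)=q(\xi_{\Xi\setminus S},x)-q_0. \tag{2.13}
$$

A tuple that repeats an element of $\Xi$ has zero determinant. For all other tuples, (2.1) follows from (2.12), (2.13) and the choice of $\xi$. Taking $S=\Xi$ and using (2.8) gives (2.2), with $c=P(\xi)$.

*Proof of Theorem 2:* Apply Lemma 2 to the kernel of Lemma 3. If $\det G[\Xi,x]\ne0$, the values of $s$ on the tuple $(\Xi,x)$ are a rearrangement of those of $t$, and in particular $q(\Xi,x)=0$. Thus (2.2) becomes (1.6), and (1.7) follows. Since $|G|\le|L|$, square integrability is inherited.

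## 3. Chains and graphs.

*Proof of Theorem 1:* Apply case (a) of Theorem 2 with $q=1$. For $v\in\mathbb Z$, let $n_v$ be the number of points of $X$ in the set $\{t=v\}\subset\Gamma$. By (1.7), each difference $n_v-n_{v+1}$ is deterministic. Hence so is

$$
n_v=\sum_{u\ge v}(n_u-n_{u+1}). \tag{3.1}
$$

At most $n$ of these numbers are nonzero. Call the corresponding sets $\Gamma_1,\dots,\Gamma_m$, in increasing order of $v$. The remaining sets are null, and may be absorbed into $\Gamma_1$.

In (1.8), the factor $D_v$ has the points of $\{t=v+1\}$ as rows and those of $\{t=v\}$ as columns. Factors without variables are constants. If $\Gamma_j$ and $\Gamma_{j+1}$ correspond to nonconsecutive values of $v$, the two factors facing the gap combine into one bordered determinant with $g=0$. This gives (1.5). Its functions are restrictions of $G$, so they are square integrable if $G$ is.

For the converse, let $F_j$ and $H_j$ be the index sets of the borders of $D_j$, and put $\Gamma_0=\Gamma_{m+1}=\emptyset$. Enlarge the levels by adding atoms of unit mass:

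$$
\hat\Gamma_j:=\Gamma_j\ \sqcup\ \bigsqcup_{i\ge j}F_i\ \sqcup\ \bigsqcup_{i<j}H_i,\qquad 0\le j\le m+1. \tag{3.2}
$$

Define $\hat g_{j+1,j}$ on $(\Gamma_{j+1}\sqcup H_j)\times(\Gamma_j\sqcup F_j)$ by the entries of $D_j$. The remaining added atoms have the same labels on both levels, and on these let $\hat g_{j+1,j}$ be the identity matrix. Let it vanish elsewhere.

Since $D_j$ is square, $N_{j+1}-N_j=|F_j|-|H_j|$, with $N_0=N_{m+1}=0$. So $\hat\Gamma_0$ and $\hat\Gamma_{m+1}$ consist of the same number $N$ of atoms. Form the ensemble (1.1) on these $m+2$ levels, taking for $f_a$ and $h_a$ the indicator functions of the atoms of the two extreme levels.

In a configuration of nonzero weight, the extreme levels are full. If an atom of $F_i$ is occupied on a level $j<i$, its column in $\hat g_{j+1,j}$ has only one nonzero entry, so it is also occupied on level $j+1$. The same argument applies to the atoms of $H_i$, going down from level $m+1$. Thus all the added atoms are occupied. There remain $N_j$ points in $\Gamma_j$, and (1.1) reduces to (1.5), up to a fixed sign.

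If the functions are square integrable, the restriction of (1.2) to $\Gamma$ is the required kernel.

*Proof of the Corollary:* The hypothesis forces $m=1$. The constant block of $D_0(x\,|\,\emptyset)$ has full row rank, since $D_0\not\equiv0$. Column operations bring it to the form $(0\ \ \mathbf 1)$, and so reduce $D_0$ to an $n\times n$ determinant $\det(f_a(x_b))$. Row operations do the same for $D_1$.

*Proof of Theorem 3:* Consider the finitely many hyperplanes $\epsilon\cdot q=0$, with $\epsilon\in\{0,\pm1\}^m$, that do not contain $\mathcal C$. Choose $q\in\mathcal C$ outside all of them, so that in particular every $q_j$ is nonzero. If the total number of points is fixed, then $(1,\dots,1)\in\mathcal C$, and we choose $q$ near this vector, so that $q>0$. In either case Theorem 2 applies.

By (1.7), the charge $\mathbf 1_{t\le r}-\mathbf 1_{s\le r}$ is conserved for each rational $r$. By primitivity, the signed measure $\delta_{t(x)}-\delta_{s(x)}$ is therefore almost everywhere constant on each $\Gamma_j$. Since $t-s=q_j\ne0$ there, $s$ and $t$ are almost everywhere equal to constants $s_j\neq t_j$. Let $Q$ be the graph with these edges. By (1.8), $X$ is an ensemble on $Q$.

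Every gradient is conserved, by (1.7). Conversely, let $\epsilon$ be the signed indicator vector of a circuit of $Q$, which need not follow the orientations. Then $\epsilon\cdot q=0$, because $q_j=t_j-s_j$. By the choice of $q$, the vector $\epsilon$ annihilates all of $\mathcal C$. Hence every element of $\mathcal C$ is a gradient.

The signed circuits thus span $\mathcal C^\perp$. In case (i) this space is zero, so $Q$ is a forest. In case (ii) it is spanned by $(1,\dots,1)$, so all the edges together form one directed cycle.

It remains to prove the converse in (i). Squareness of the $D_v$ prescribes the net number of points entering each vertex. On a forest this determines all the $N_j$, as one sees by removing leaves.

Give the vertices integer heights that increase by $1$ along each edge and have minimum $0$ on each component. Merge the levels that end at the same height, and replace the matrices at vertices of the same height by their direct sum. The determinant of a direct sum vanishes unless every summand is square. The density is therefore unchanged, up to a fixed sign, and it now has the form (1.5). Theorem 1 completes the proof.

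## 4. Multimatrix models.

*Proof of Theorem 4:* In both models the joint density has the form

$$
I\big(x^{(1)},\dots,x^{(m)}\big)\prod_j\Delta(x^{(j)})^2\,e^{-\sum_aV_j(x^{(j)}_a)}, \tag{4.1}
$$

with $I$ positive and continuous. For (1.10), $I$ is the product over the edges of $\mathcal G$. For (1.9), writing $X_j=\operatorname{diag}(x^{(j)})$,

$$
I=\int_{U(N)^m}\exp\Big(\sum_{\{i,j\}\in\mathcal G}c_{ij}\operatorname{tr}\,U_iX_iU_i^*\,U_jX_jU_j^*\Big)\,dU_1\cdots dU_m. \tag{4.2}
$$

Suppose that the process is determinantal. The levels are primitive, so by Theorem 3 it is an ensemble on an oriented forest $Q$. Thus $I$ is almost everywhere equal to $\prod_vD_v$ times factors depending on single levels. Let $r\geq1$ bound the sizes of the matrices in the $D_v$.

Call two levels *consecutive* if the head of one is the tail of the other in $Q$. A *slice* of $I$ is obtained by freezing all the variables except one on each of several chosen levels. Since two edges of a forest share at most one vertex, the slices obey the following two constraints.

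*First constraint.* If $i\neq j$ are not consecutive, every slice $I(x,y)$ on these levels has rank at most $r$.

Indeed, at most one factor $D_v$ involves both $x$ and $y$. If there is one, they enter it as two rows or as two columns, and a determinant is a bilinear form of rank at most $r$ in two of its rows or columns. So the minors $\det(I(x_a,y_b))$ of order $r+1$ vanish for almost all values of the free and frozen variables. By continuity they vanish for all values.

*Second constraint.* Suppose that two distinct levels $i$ and $k$ are consecutive to $j$ at the same vertex $v$. Take any slice $I(x,y,z)$ on the levels $i,j,k$, and any points $x_a,y_b,z_c$ with $1\le a,b,c\le\ell:=r+3$. Then the trilinear form

$$
T(\alpha,\beta,\gamma)=\sum_{a,b,c}I(x_a,y_b,z_c)\,\alpha_a\beta_b\gamma_c \tag{4.3}
$$

vanishes on a product $E_1\times E_2\times E_3$ of subspaces of $\mathbb C^\ell$ of codimensions $1$, $r$ and $1$.

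Indeed, up to transposition, $x$ and $z$ are rows of $D_v$ and $y$ is a column. Every other factor involves at most one of the three variables. Expansion along that column gives, almost everywhere,

$$
I(x,y,z)=A'(x)B'(y,z)+\sum_{l=1}^{r}A_l(y)B_l(x,z)+A''(z)B''(x,y). \tag{4.4}
$$

We take for $E_1,E_2,E_3$ subspaces annihilating $A'$, the $A_l$, and $A''$, respectively. By continuity of $I$ and compactness of Grassmannians, the assertion extends from almost all values of the variables to all values.

We now compute some slices. For (1.9), freeze all the other variables at $0$. On a chosen level with free variable $x$, we then have $U_iX_iU_i^*=x\,e_ie_i^*$, where the $e_i$ are independent uniform unit vectors. The slice on two levels adjacent in $\mathcal G$ is

$$
\kappa_{ij}(x,y)=\mathbb E\exp\big(c_{ij}\,xy\,|e_i^*e_j|^2\big)=\sum_{p\ge0}\frac{(N-1)!}{(N-1+p)!}\,(c_{ij}xy)^p. \tag{4.5}
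$$

This has infinite rank, because its derivatives in $y$ at $0$ give all the monomials in $x$. If $i$ and $k$ are adjacent to $j$ but not to each other, conditioning on $e_j$ shows that the slice on these three levels is

$$
\kappa_{ij}(x,y)\,\kappa_{kj}(z,y). \tag{4.6}
$$

For (1.10), freeze the other variables anywhere. The same statements then hold with $\kappa_{ij}(x,y)=1/(x+y)$, up to positive factors depending on one variable each.

By the first constraint, levels adjacent in $\mathcal G$ are consecutive in $Q$. Suppose that $j$ had two neighbours $i,k$ in $\mathcal G$ attached to the same end of the edge $j$. Then $i$ and $k$ would not be consecutive, hence not adjacent, and (4.6) would apply.

The kernels $\kappa_{ij}$ and $\kappa_{kj}$ are real analytic and have infinite rank. For generic points, both $\ell\times\ell$ matrices $(\kappa_{ij}(x_a,y_b))$ and $(\kappa_{kj}(z_c,y_b))$ are therefore invertible. Invertible linear changes of $\alpha$, $\beta$ and $\gamma$ then bring (4.3) to the diagonal form $\sum_b\alpha_b\beta_b\gamma_b$.

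We finish with the slice rank argument for diagonal tensors [TS]. The space $E_2$ has dimension $3$, so it contains a vector $\beta$ with at least three nonzero coordinates. The bilinear form $T(\cdot,\beta,\cdot)$ then has rank at least $3$. But it vanishes on a product of two hyperplanes, so its rank is at most $2$. This is a contradiction.

Each level therefore has at most one neighbour in $\mathcal G$ at its head, and at most one at its tail. So $\mathcal G$ has all degrees at most $2$, and a circuit in $\mathcal G$ would give a directed cycle in the forest $Q$. Hence $\mathcal G$ is a disjoint union of paths, which proves the theorem.

*Remark.* For quadratic potentials, Theorem 4 says that a nondegenerate, jointly Gaussian family of GUE matrices of the form (1.9) can have determinantal eigenvalues only if it can be ordered as a Markov chain. No uniqueness is asserted for the levels in Theorem 1 or the graph in Theorem 3. Processes with infinitely many points are not covered, since Lemma 3 pivots on a complete finite configuration.

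## References

[BCOQ] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*, Wiley (1992).

[BFPS] A. Borodin, P. L. Ferrari, M. Prähofer and T. Sasamoto, "Fluctuation properties of the TASEP with periodic initial configuration", *J. Stat. Phys.* **129**, 1055–1080 (2007).

[BGS] M. Bertola, M. Gekhtman and J. Szmigielski, "The Cauchy two-matrix model", *Commun. Math. Phys.* **287**, 983–1014 (2009).

[Bo] A. Borodin, "Biorthogonal ensembles", *Nucl. Phys. B* **536**, 704–732 (1999).

[BR] A. Borodin and E. M. Rains, "Eynard–Mehta theorem, Schur process, and their Pfaffian analogs", *J. Stat. Phys.* **121**, 291–317 (2005).

[CGGR] A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj, "Characterizing and testing principal minor equivalence of matrices", arXiv:2410.01961.

[DV] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed., Springer (2003).

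[EM] B. Eynard and M. L. Mehta, "Matrices coupled in a chain. I. Eigenvalue correlations", *J. Phys. A* **31**, 4449–4456 (1998).

[F] J. Feinberg, "Fredholm's minors of arbitrary order: their representations as a determinant of resolvents and in terms of free fermions and an explicit formula for their functional derivative", *J. Phys. A* **37**, 6299–6310 (2004).

[H] J. Harnad, "Janossy densities, multimatrix spacing distributions and Fredholm resolvents", preprint CRM-2978 (2004).

[J] K. Johansson, "Discrete polynuclear growth and determinantal processes", *Commun. Math. Phys.* **242**, 277–329 (2003).

[Ko] I. K. Kostov, "Gauge invariant matrix model for the Â-D̂-Ê closed strings", *Phys. Lett. B* **297**, 74–81 (1992).

[Ku] A. B. J. Kuijlaars, "Multiple orthogonal polynomial ensembles", *Contemp. Math.* **507**, 155–176 (2010).

[L] R. Loewy, "Principal minors and diagonal similarity of matrices", *Linear Algebra Appl.* **78**, 23–64 (1986).

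[LS] S. Lin and B. Sturmfels, "Polynomial relations among principal minors of a 4×4-matrix", *J. Algebra* **322**, 4121–4131 (2009), arXiv:0812.0601.

[P] A. Poinas, "On determinantal point processes with nonsymmetric kernels", arXiv:2406.03360.

[S1] A. Soshnikov, "Determinantal random point fields", *Russian Math. Surveys* **55**, 923–975 (2000).

[S2] A. Soshnikov, "Janossy densities of coupled random matrices", *Commun. Math. Phys.* **251**, 447–471 (2004).

[TS] T. Tao and W. Sawin, "Notes on the 'slice rank' of tensors", blog post, *What's new* (2016).

[Ts] M. J. Tsatsomeros, "Principal pivot transforms: properties and applications", *Linear Algebra Appl.* **307**, 151–165 (2000).
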